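# LAU VERSUS PAU: TWO LOGMOID UNITS ARE LWE-HARD TO LEARN FROM PROBABILISTIC LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Logmoid Activation Unit (LAU), $x\ln(1+\alpha\,\mathrm{sigmoid}(\beta x))$, was proposed as a two-parameter alternative to the Padé Activation Unit (PAU). We show that the two families differ in computational learnability. In our setting the inputs follow an arbitrary distribution on the unit ball, binary labels are drawn from the logistic output of the target network, and all parameters are polynomially bounded. The learner may output any classifier.

Assuming that Learning With Errors (LWE) with polynomial modulus is hard for polynomial-size circuits, no polynomial-time learner reaches the Bayes accuracy of a sum of **two** LAUs up to inverse-polynomial error. This holds even with weights of norm at most one, if β may be polynomially large. With polynomially bounded weights, the same reduction applies to two units of Swish, GELU, Mish, TanhExp, Softplus, ELU, Sigmoid or Tanh, and to three ReLUs. In contrast, networks with a fixed number of rational units of fixed degree, whose denominators are at least inverse-polynomial, are learnable in polynomial time at any depth.

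## 1 INTRODUCTION

A new activation function is usually supported by experiments and by an approximation theorem. Approximation theorems say little about which function to choose, because every continuous non-polynomial activation is universal (Leshno et al., 1993). The practical concern is training: if a small network generated the data, can an equally accurate classifier be found efficiently?

Activation functions in use fall into three groups. Sigmoid, Tanh and ReLU are fixed and monotonic. Swish, GELU and Mish are fixed and have a negative dip. The third group has trainable parameters. It contains PAU (Molina et al., 2020), which is a rational function, and LAU (Anonymous), which is

$$f(x;\alpha,\beta)=x\ln\big(1+\alpha\sigma(\beta x)\big),\qquad \sigma(x)=\frac1{1+e^{-x}}.\tag{1}$$

The authors of LAU ask how an optimal activation should be designed, and they regard two parameters as an economy over the many coefficients of PAU.

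Existing lower bounds cannot compare these choices. When the labels come from the network and the learner may output any hypothesis, they require a number of units that grows with the dimension. We work at constant size, where the activation turns out to matter. Under the model of Section 3, our contributions are:

1. Assuming LWE, a sum of two Logmoid units is not efficiently learnable (Theorem 2).
2. Assuming LWE, at most six units give hardness for every non-affine Lipschitz activation that approaches a line at $-\infty$ faster than any inverse power. Two units suffice for the usual smooth activations (Theorem 3).
3. Rational networks of fixed size and degree, with denominators bounded below, are efficiently learnable (Theorem 4).

Both lower bounds follow from one criterion (Theorem 1). Its proof uses the tool of Logmoid quasi-interpolation, a bell-shaped partition of unity, to hide information.

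Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 gives the lower bounds and Section 5 the algorithm. Section 6 concludes, and the longer proofs are in the appendices.

## 2 RELATED WORKS

### 2.1 LEARNING ALGORITHMS

We use the probabilistic concept model of Kearns & Schapire (1994). In this model, one monotonic Lipschitz unit is learnable in polynomial time (Kakade et al., 2011). Goel & Klivans (2019) learn a layer of Sigmoid units with unit-norm weights. Their kernel approach, like that of Shalev-Shwartz et al. (2011), takes time exponential in the weight norm. Rational networks have been compared with other networks in expressive power (Boullé et al., 2020; Tang & Townsend, 2026). Our comparison concerns the running time of learning.

### 2.2 HARDNESS RESULTS

Fitting a prescribed network with two hidden threshold units is NP-hard (Blum & Rivest, 1992), but this does not exclude learning with a larger model. Against arbitrary hypotheses, Klivans & Sherstov (2009) proved lattice-based hardness for intersections of $d^{\varepsilon}$ halfspaces. Tiegel (2024) reduced the number to $\omega(\log\log d)$, assuming exponential hardness of lattice problems. Daniely & Vardi (2021) reached $\omega(1)$ halfspaces or ReLUs, assuming local pseudorandom generators. These results hold for noiseless labels, which ours do not.

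A single halfspace is hard to learn under Massart noise (Diakonikolas et al., 2022). There the noise rate is an arbitrary function of the input, whereas here the network determines the entire law of the label.

### 2.3 LEARNING WITH ERRORS

Let χ be the Gaussian law of mean zero and variance $n$, rounded to the nearest integer. For a secret $s\sim\chi^n$, an LWE sample is $(a,\langle a,s\rangle+e \bmod q)$, where $a$ is uniform in $\mathbb Z_q^n$ and $e\sim\chi$.

**Assumption (LWE).** *For every integer $C\ge2$, let $q$ be the least prime above $n^C$. No polynomial-size circuit family distinguishes polynomially many LWE samples from uniform samples with advantage at least $1/2$ for all large $n$.*

The standard support for this assumption is the quantum reduction of Regev (2009) from worst-case lattice problems with polynomial approximation factors. Applebaum et al. (2009) showed that the secret may be drawn from χ.

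Our reduction uses several earlier ideas:

1. Quadratic features appear in Klivans & Sherstov (2009).
2. Continuous forms of LWE are due to Bruna et al. (2021) and Gupte et al. (2022). Mixing different periods appears in Diakonikolas et al. (2022).
3. Obstructions to polynomial sign representation, and their dual form, go back to Minsky & Papert (1969); see also Sherstov (2013).

The new step multiplies two lifted LWE samples by one random complex number and then adds a small configuration with vanishing moments.

## 3 LOGMOID FAMILY AND THE LEARNING MODEL

An affine function $\ell$ is a *rapid asymptote* of φ at $-\infty$ if $\varphi(t)-\ell(t)=O(|t|^{-K})$ as $t\to-\infty$, for every $K$. The definition at $+\infty$ is the same.

**Proposition 1** *Let $\alpha>-1$, $\alpha\ne0$ and $\psi=f(\cdot\,;\alpha,1)$. Then:*

*(1) $f(t;\alpha,\beta)=\beta^{-1}\psi(\beta t)$ for $\beta\neq0$;*

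*(2) ψ is Lipschitz and has the rapid asymptote $0$ at $-\infty$;*

*(3) $\psi(0)=0$ and $\psi'(0)=\ln(1+\alpha/2)\ne0$;*

*(4) ψ is holomorphic in the strip $|\operatorname{Im}t|<\pi$.*

These follow from Eq.(1) and the identity $\psi(t)=t\int_0^{\ln(1+\alpha)}\sigma(t+s)\,ds$.

An input $x$ is drawn from an arbitrary distribution on the unit ball of $\mathbb R^d$. A network $N$ generates the label $y\in\{-1,1\}$ by

$$\Pr(y=1\mid x)=\sigma(N(x)),\qquad m(x):=\mathbb E[y\mid x]=\tau(N(x)),\qquad \tau(t)=\tanh(t/2).\tag{2}$$

This is the model underlying training with cross-entropy. A classifier $g$ has accuracy $\frac12+\frac12\mathbb E[mg]$, and the Bayes accuracy is $\frac12+\frac12\mathbb E|m|$.

Our classes of networks are indexed by $d$ and by a parameter bound $W\ge2$. A class is *efficiently learnable* if some randomized algorithm does the following for every input distribution and every network in the class. Given $d,W,\varepsilon$ and independent examples, it outputs with probability at least $2/3$ a classifier whose accuracy is within ε of the Bayes accuracy. Learning and prediction must take time polynomial in $d$, $W$, $1/\varepsilon$ and the bit length of an input.

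## 4 HARDNESS OF LOGMOID NETWORKS

### 4.1 PROFILES WITH NO POLYNOMIAL SIGN

Let ψ be Lipschitz with the rapid asymptote $0$ at $-\infty$. A *profile* is a function

$$F(\xi)=\sum_{i=1}^r c_i\,\psi(A_i(\xi)),\qquad \xi\in\mathbb R^2,\tag{3}$$

where the $A_i$ are affine and may be constant. We say that $F$ has *no polynomial sign* if no nonzero polynomial $p$ satisfies $pF\ge0$ on $\mathbb R^2$.

**Lemma 1** *Let $F(u,v)$ be continuous, with $F(0,\cdot)\not\equiv0$. Suppose that for every integer $K\geq1$,*

$$F(v^{-K},v)\,F(-v^{-K},v)<0\quad\text{for all large }v.\tag{4}$$

*Then $F$ has no polynomial sign.*

*Proof.* Suppose that $pF\ge0$ with $p\ne0$. Write $p=u^jp_0$ with $p_0(0,\cdot)\not\equiv0$, and take $K>\deg p_0$. As $v\to\infty$, we have $p_0(\pm v^{-K},v)=p_0(0,v)+o(1)$, and $|p_0(0,v)|$ stays bounded away from zero. Thus $p_0$ has the same nonzero sign at the two points in Eq.(4), so $j$ is odd.

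By continuity there is $v_1$ with $F(0,v_1)p_0(0,v_1)\ne0$. Near $(0,v_1)$ the polynomial $p$ changes sign and $F$ does not, a contradiction. ∎

**Lemma 2** *If $F$ has no polynomial sign, then for every $D\geq1$ there are a nonempty finite set of points $\xi_j$ and numbers $\nu_j$ such that $\nu_jF(\xi_j)>0$ and*

$$\sum_j\nu_j\,p(\xi_j)=0\quad\text{whenever }\deg p<D.\tag{5}$$

*Proof.* On the polynomials of degree less than $D$, consider the functionals $p\mapsto \operatorname{sgn}(F(\xi))\,p(\xi)$ with $F(\xi)\ne0$. If zero were outside their convex hull, separation in finite dimension would give $p\ne0$ with $pF\ge0$. Hence a finite convex combination of them vanishes. ∎

### 4.2 THE BELL-SHAPED FUNCTION AND THE HARD DISTRIBUTION

Let $S(t)=0$ for $t\le0$, $S(t)=1$ for $t\ge1$, and $S(t)=\sigma\big(\frac1{1-t}-\frac1t\big)$ in between. Define

$$\Phi(t)=S(t+1)-S(t).\tag{6}$$

**Proposition 2** *The function Φ has the following properties:*

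*(1) it is an even $C^\infty$ probability density supported on $[-1,1]$;*

*(2) $\sum_{k\in\mathbb Z}\Phi(t+k)=1$ for every $t$;*

*(3) it is non-increasing on $[0,1]$, and $\Phi(1/2)=1/2$.*

Indeed, $S$ is smooth and non-decreasing, $S(t)+S(1-t)=1$, and the sum in (2) telescopes.

To *lift* a point of $\mathbb T=\mathbb R/\mathbb Z$, choose each of its real representatives $t$ with probability $\Phi(t)$. A uniform point lifts to a variable with density Φ. We identify $\mathbb R^2$ with $\mathbb C$ and write $\Phi_2(z)=\Phi(\operatorname{Re}z)\Phi(\operatorname{Im}z)$.

Fix a profile with no polynomial sign, an integer $D$, and the configuration of Lemma 2. Let $n$ be large and $0<\kappa\le1$. Put

$$m_j=\tau\Big(\kappa\sum_i c_i\,\psi\big(A_i(\xi_j)-n^{-3}|\xi_j|^2\big)\Big),\qquad \pi_j=\frac{\nu_j/m_j}{\sum_{j'}\nu_{j'}/m_{j'}}.\tag{7}$$

For large $n$, the number $m_j$ has the sign of $F(\xi_j)$, and $|m_j|$ is at least a constant times κ. So π is a probability vector, and Eq.(5) holds with $\pi_jm_j$ in place of $\nu_j$.

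Fix $s\in\mathbb Z^n$ with $\|s\|_\infty\le n$. An *ideal sample* is $(\theta,\vartheta)\in\mathbb T^n\times\mathbb T$ with θ uniform. In the *planted* case $\vartheta=\langle\theta,s\rangle$. In the *null* case ϑ is uniform and independent of θ. The following procedure does not use $s$.

1. Lift all coordinates of two ideal samples independently. Use the results as the real and imaginary parts of $(u,v)\in\mathbb C^n\times\mathbb C$.
2. Independently draw λ with density $\Phi_2(\lambda-2)$. Thus $1\le|\lambda|\le\sqrt{10}$.
3. Independently draw $\xi=\xi_j$ with probability $\pi_j$, and then $y\in\{-1,1\}$ with mean $m_j$.
4. Output the label $y$ and the point $X=(\lambda u,\ \lambda v+n^{-4}\xi)\in\mathbb C^{n+1}$.

Let $z=X_{n+1}-\sum_{l\le n}s_lX_l$. In the planted case,

$$z=\lambda k+n^{-4}\xi,\qquad k=v-\sum_l s_lu_l\in\mathbb Z+i\mathbb Z.\tag{8}$$

If $k=0$, the secret reveals ξ. If $k\ne0$, the random term $\lambda k$ smooths ξ, and the vanishing moments make the label almost independent of $X$, even for someone who knows $s$. Both cases are described by

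$$N(X)=\kappa\sum_i c_i\,\psi\big(A_i(n^4z)-n^5|z|^2\big),\tag{9}$$

because the quadratic term sends every unit into its flat tail when $k\ne0$.

### 4.3 LOWER BOUNDS

**Theorem 1** *Assume LWE. Let ψ be Lipschitz with the rapid asymptote $0$ at $-\infty$, and suppose that the profile in Eq.(3) has no polynomial sign. For either choice $\kappa=1$ or $\kappa=1/W$, the class*

$$N(x)=\kappa\sum_{i=1}^r c_i\,\psi(\langle w_i,x\rangle+b_i),\qquad \|w_i\|,|b_i|\le W,$$

*is not efficiently learnable.*

Theorem 1 reduces a lower bound in high dimension to a property of one function in the plane. It is proved in Appendix A. For Logmoid, the required profile comes from the negative dip.

**Theorem 2** *Assume LWE, and fix $\alpha>-1$, $\alpha\ne0$. The class*

$$N(x)=f(\langle w_1,x\rangle+b_1;\alpha,\beta)+f(\langle w_2,x\rangle+b_2;\alpha,\beta)$$

*is not efficiently learnable in either of the following regimes:*

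*(1) $\beta\ne0$ is fixed and $\|w_i\|,|b_i|\le W$;*

*(2) $\|w_i\|,|b_i|\le1$ and $1\le\beta\le W$.*

*Proof.* Let $\psi=f(\cdot\,;\alpha,1)$ and $F(u,v)=\psi(u)+\psi(-v)$. By Proposition 1, $F(0,\cdot)\not\equiv0$ and

$$F(\pm v^{-K},v)=\pm\psi'(0)v^{-K}(1+o(1)).$$

By Lemma 1, no nonzero multiple of $F$ has a polynomial sign.

For (1), apply Theorem 1 to $F/\beta$ with $\kappa=1$, and divide the weights and biases by β. This changes $W$ by a constant factor. For (2), apply it to $F$ with $\kappa=1/W$, and use $W^{-1}\psi(t)=f(t/W;\alpha,W)$. ∎

Theorem 2 holds even if α and β are known. It covers every polynomial-time optimizer applied to a model of any polynomial size. It also covers a single convolutional Logmoid filter summed over two patches: up to normalization, use the patches $(x,1,0,0)$ and $(0,0,x,1)$ with the filter $(w_1,b_1,w_2,b_2)$.

For a general activation φ, let $\mathcal N_r(\varphi)$ be the class of networks $c_0+\sum_{i\le r}c_i\varphi(\langle w_i,x\rangle+b_i)$ with $|c_i|,\|w_i\|,|b_i|\le W$.

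**Theorem 3** *Assume LWE. Let φ be Lipschitz and not affine, with a rapid asymptote $\ell_-$ at $-\infty$. The following classes are not efficiently learnable:*

*(1) $\mathcal N_6(\varphi)$;*

*(2) $\mathcal N_3(\varphi)$, if $\ell_-$ is constant;*

*(3) $\mathcal N_2(\varphi)$, if $\ell_-$ is constant, φ has a rapid asymptote $\ell_+\ne\ell_-$ at $+\infty$, and φ is not of the form $a\,\mathrm{ReLU}(t-t_0)+b$.*

Part (3) includes Swish, GELU, Mish, TanhExp, Softplus, ELU, Sigmoid and Tanh. Part (2) includes ReLU, and part (1) includes Leaky ReLU. The proof is in Appendix B.

## 5 PADÉ ACTIVATION UNITS

Fix integers $r$ and $k_0$. A *Padé network* has at most $r$ hidden units. Unit $i$ applies its own rational function $P_i/Q_i$, with both degrees at most $k_0$, to an affine function of $x$ and the earlier units. The output is affine in $x$ and the units.

We require that all weight norms, biases and polynomial coefficients be at most $W$ in absolute value. We also require $|Q_i(t)|\ge1/W$ for all real $t$. The learner is not told the activation functions.

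**Theorem 4** *The following classes are efficiently learnable:*

*(1) Padé networks, for every fixed $r$ and $k_0$;*

*(2) networks $\sum_i c_if(\langle w_i,x\rangle+b_i;\alpha,\beta)$ of any width, where $\sum_i|c_i|\le W$, $\|w_i\|,|b_i|\le1$, and $(\alpha,\beta)$ lies in a fixed compact subset of $(-1,\infty)\times\mathbb R$.*

The proof is in Appendix C. Part (1) holds because $N-b$ has the sign of a polynomial for every level $b$, and this is the property that two Logmoid units lack. Part (2) is the Logmoid analogue of the theorem of Goel & Klivans (2019). Together with Theorem 2(2), it shows that for normalized weights the difficulty comes from the range allowed to β.

Part (1) requires rational activations. Molina et al. (2020) also use a "safe" PAU, which has an absolute value in the denominator. That family contains $\varphi(t)=t/(1+|t|)$. The function

$$\psi(t)=1+\varphi(t)-2\big(1+\varphi(2t-1)\big)$$

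is Lipschitz, vanishes for $t\le0$, and tends to $-2$ at $+\infty$. By Theorem 3(2), six safe units are therefore hard under LWE.

## 6 CONCLUSIONS

We compared two trainable activation families by the time needed to learn their networks from probabilistic labels. With polynomially bounded parameters and assuming LWE, two Logmoid units cannot be learned in polynomial time. Any fixed number of rational units of fixed degree can, provided their denominators are bounded below. The hardness comes from a flat tail together with a sign pattern that no polynomial represents. Small networks with the usual activations have both.

The lower bounds use a constructed input distribution, random labels and inverse-polynomial error. They do not imply that training on natural images is hard. They also leave open the noiseless problem, the case of two ReLUs, and the exact superpolynomial complexity for Logmoid.

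## REFERENCES

Anonymous. LAU: A novel two-parameter learnable Logmoid activation unit. Manuscript under double-blind review.

B. Applebaum, D. Cash, C. Peikert, and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*, 2009.

A. Blum and R. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 1992.

N. Boullé, Y. Nakatsukasa, and A. Townsend. Rational neural networks. *NeurIPS*, 2020.

J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. *STOC*, 2021.

A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.

I. Diakonikolas, D. Kane, P. Manurangsi, and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. *NeurIPS*, 2022.

I. Globus-Harris, D. Harrison, M. Kearns, A. Roth, and J. Sorrell. Multicalibration as boosting for regression. *ICML*, 2023.

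S. Goel and A. Klivans. Learning neural networks with two nonlinear layers in polynomial time. *COLT*, 2019.

A. Gupte, N. Vafa, and V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*, 2022.

S. Kakade, A. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.

M. Kearns and R. Schapire. Efficient distribution-free learning of probabilistic concepts. *Journal of Computer and System Sciences*, 1994.

A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences*, 2009.

M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.

M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

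A. Molina, P. Schramowski, and K. Kersting. Padé activation units: End-to-end learning of flexible activation functions in deep networks. *ICLR*, 2020.

O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 2009.

S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 2011.

A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 2013.

M. Tang and A. Townsend. Rational neural networks have expressivity advantages. *arXiv:2602.12390*, 2026.

S. Tiegel. Improved hardness results for learning intersections of halfspaces. *COLT*, 2024.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.

## A PROOF OF THEOREM 1

Constants $C,c>0$ may depend on the profile and on $D$. They do not depend on $n$, $s$ or κ.

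### A.1 THE LABEL IS HIDDEN

**Lemma 3** *For every measurable $g$ with $|g|\le1$,*

$$\big|\mathbb E[y\,g(X)\mathbf 1_{k\ne0}]\big|\le Cn^{-D}\ \text{ in the planted case},\qquad \big|\mathbb E[y\,g(X)]\big|\le Cn^{-D}\ \text{ in the null case}.$$

*Proof.* Let ρ be the density of $(\lambda u,\lambda v)$. In the planted case we restrict it to the event $k\ne0$, without normalizing. The expectation to be bounded is the integral of $g$ against

$$\sum_j\pi_jm_j\,\rho\big(X-(0,n^{-4}\xi_j)\big).$$

Apply Taylor's formula with integral remainder in the two real directions of the last coordinate. All terms of degree less than $D$ cancel by Eqs.(5) and (7). The $L^1$ norm of the sum is therefore at most

$$Cn^{-4D}\max\|\partial^D\rho\|_1,\tag{10}$$

where the maximum is over derivatives of order $D$ in those two directions.

In the null case, condition on λ and $u$. The last coordinate then has density $|\lambda|^{-2}\Phi_2(\cdot/\lambda)$, so $\|\partial^D\rho\|_1\le C$.

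In the planted case, use the coordinates $U=(X_1,\dots,X_n)$ and $z$. This change of variables has Jacobian one, and translations of $X_{n+1}$ become translations of $z$. Given $u$, the value $k$ has probability $\Phi_2(k+\sum_ls_lu_l)$. Hence

$$\rho(U,z)=\sum_{k\ne0}|k|^{-2}H_k(U,z/k),$$

$$H_k(U,\lambda)=|\lambda|^{-2n}\,\Phi_2(\lambda-2)\,\prod_{l=1}^n\Phi_2(U_l/\lambda)\;\Phi_2\Big(k+\sum_ls_lU_l/\lambda\Big).\tag{11}$$

Only finitely many $H_k$ are nonzero, and each is smooth with compact support. Since $|k|\ge1$, it suffices to prove

$$\sum_k\|\partial_\lambda^DH_k\|_1\le Cn^{3D}.\tag{12}$$

Eq.(11) has $n+3$ factors, so the product rule gives at most $(n+3)^D$ terms. Let $I=[-1,1]^2$. On the support of each term, $|\lambda|\ge1$, every $U_l/\lambda$ lies in $I$, and $|\sum_ls_lU_l/\lambda|\le2n^2$. A derivative of order $j\le D$ of a single factor has the following bound.

| Factor | Bound |
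|---|---|
| $\lvert\lambda\rvert^{-2n}$ | $Cn^j\lvert\lambda\rvert^{-2n}$ |
| $\Phi_2(\lambda-2)$ | $C\,\mathbf 1_I(\lambda-2)$ |
| $\Phi_2(U_l/\lambda)$ | $C\,\mathbf 1_I(U_l/\lambda)$ |
| last factor | $Cn^{2j}\,\mathbf 1_I(k+\sum_ls_lU_l/\lambda)$ |

The last indicator sums over $k$ to at most 9. The substitution $U=\lambda u$ cancels $|\lambda|^{-2n}$. Each undifferentiated factor $\Phi_2(u_l)$ then integrates to one. At most $D$ of these factors are differentiated, and each of those contributes at most $C$.

Thus each term contributes at most $Cn^{2D}$, which proves Eq.(12). Eq.(10) now gives the lemma. ∎

### A.2 THE NETWORK DESCRIBES THE LABELS

**Lemma 4** *In the planted case, let $m=\tau(N)$ with $N$ as in Eq.(9). Then*

$$\mathbb E\big|\mathbb E[y\mid X]-m(X)\big|\le Cn^{-D},\qquad \mathbb E|m(X)|\ge c\kappa n^{-4}.$$

*Proof.* If $k=0$ and $\xi=\xi_j$, then Eqs.(7)–(9) give $m(X)=m_j$. This is the mean of $y$ given $(u,v,\lambda,\xi)$. Hence $\mathbb E[(y-m(X))g(X)\mathbf 1_{k=0}]=0$ for every bounded $g$.

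If $k\ne0$, then $|z|\ge1/2$ for large $n$. Every argument of ψ in Eq.(9) is then at most

$$C+Cn^4|z|-n^5|z|^2\le-n^5/8.$$

The rapid asymptote gives $|m(X)|\le Cn^{-D}$ on this event. With Lemma 3, we obtain $|\mathbb E[(y-m(X))g(X)]|\le Cn^{-D}$ for all $|g|\le1$. This is the first claim.

For the second claim, let $V=\sum_ls_l\operatorname{Re}u_l$. The real and imaginary parts are independent, so $\Pr(k=0)=(\mathbb E\,\Phi(V))^2$. By Wintner's theorem, a sum of independent symmetric unimodal variables is symmetric unimodal. Since $|V|\le n^2$, it follows that $\Pr(|V|\le1/2)\ge1/(2n^2)$. Proposition 2(3) then gives $\Pr(k=0)\ge1/(16n^4)$. On this event $|m(X)|\ge c\kappa$. ∎

### A.3 INPUTS AND PARAMETERS

Regard $X$ as a vector in $\mathbb R^{2n+2}$. Its coordinates are at most 5 in absolute value. Set

$$\tilde x=n^{-2}(X,X\otimes X),\qquad d=(2n+2)(2n+3),\qquad W=n^{11},\qquad\varepsilon=n^{-16}.$$

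For large $n$ we have $\|\tilde x\|\le1/2$. Each argument of ψ in Eq.(9) is a quadratic polynomial in $X$ with coefficients at most $Cn^7$. It therefore equals $\langle w_i,\tilde x\rangle+b_i$ with $\|w_i\|\le Cn^{10}$ and $|b_i|\le C$. So Eq.(9) defines a network in the class of Theorem 1, with $\kappa\ge n^{-11}$.

Suppose that an efficient learner exists. With these parameters and at most $n$ bits per coordinate, it runs in time $n^L$ for some integer $L$. **The parameters $d,W,\varepsilon$ do not depend on $D$, so neither does $L$.** We choose $D=L+17$.

Let η be a power of two in $[n^{-D-20}/2,\ n^{-D-20}]$. Round the input by

$$x_l=\eta\lfloor\tilde x_l/\eta+\zeta_l\rfloor,$$

where the $\zeta_l$ are independent and uniform on $[0,1)$. Then $x$ lies in the unit ball and has $O(\log n)$ bits per coordinate. The network is $CW$-Lipschitz, so rounding changes its value by at most $CW\sqrt d\,\eta\le n^{-D}$.

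Let $\mathcal P_s$ be the law in which $x$ has its planted distribution and $y$ is generated by this network through Eq.(2). Lemmas 3 and 4 give three facts:

- **(a)** The planted law of $(x,y)$ is within total variation distance $Cn^{-D}$ of $\mathcal P_s$.
- **(b)** Under $\mathcal P_s$, we have $\mathbb E|m(x)|\ge cn^{-15}$.
- **(c)** Under the null law, $|\mathbb E[y\,g(x)]|\le Cn^{-D}$ for every classifier $g$.

### A.4 FROM LWE TO IDEAL SAMPLES

Let $q$ be the least prime above $n^{2D+24}$. Given a sample $(a,b)$, set

$$\theta=(a+\omega)/q,\qquad\vartheta=(b+\omega')/q,$$

where $(\omega,\omega')$ is uniform on $[0,1)^{n+1}$. A uniform sample becomes an ideal null sample exactly.

For LWE samples, all entries of $s$ and all errors are at most $n$ in absolute value, except with probability $e^{-\Omega(n)}$. The variable θ is uniform, and

$$\vartheta=\langle\theta,s\rangle+e',\qquad e'=\frac{e+\omega'-\langle\omega,s\rangle}{q},\qquad |e'|\le\frac{3n^2}q.$$

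Couple this sample with the ideal sample $(\theta,\langle\theta,s\rangle)$. Since Φ is Lipschitz with compact support, the two lifts of the last coordinate can be made to differ by $e'$, except with probability $Cn^2/q$. Use the same randomness in all other steps.

The coordinates of the two vectors $\tilde x$ then differ by at most $Cn^2/q$. Their rounded values agree except with probability

$$Cdn^2/(q\eta)\le Cn^{-D}.$$

Thus (a) and (c) hold for the examples made from the given samples.

The numbers $\xi_j,\pi_j,m_j$ do not depend on $s$, so they can be stored in the circuit. All sampling and arithmetic can be done with $O(\log n)$ bits. By the same rounding argument, this adds an error of at most $n^{-D}$ per example.

### A.5 THE DISTINGUISHER

Run the learner on the constructed examples, stopping any computation that exceeds its time bound. Let $g$ be its output, with default prediction 1 when a computation is stopped. Estimate $\mathbb E[y\,g(x)]$ from $n^{33}$ fresh examples, and accept if the estimate exceeds $n^{-16}$. By Chebyshev's inequality, the estimation error is below $n^{-16}/2$ with probability $1-o(1)$.

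For LWE samples, (a) shows that the whole training set is within total variation distance $Cn^{L-D}=o(1)$ of a sample from $\mathcal P_s$. So with probability at least $2/3-o(1)$, (a) and (b) give

$$\mathbb E[y\,g(x)]\ge cn^{-15}-2\varepsilon-Cn^{-D}>2n^{-16}.$$

For uniform samples, (c) bounds the same quantity by $Cn^{-17}$.

The distinguisher therefore has advantage at least $2/3-o(1)$. It has polynomial size, and its random bits can be fixed by averaging. This contradicts LWE. ∎

## B PROOF OF THEOREM 3

In each case we give a profile that satisfies Lemma 1 and then apply Theorem 1. Additive constants are absorbed by $c_0$.

**Part (2).** Let $\psi=\varphi-\ell_-$. This function is Lipschitz and not constant, so $\psi'(t_0)$ exists and is nonzero for some $t_0$. Take the three-unit profile

$$F(u,v)=\psi(t_0+u)-\psi(t_0)+\psi(-v).$$

Then $F(0,v)=\psi(-v)\not\equiv0$, and $F(\pm v^{-K},v)=\pm\psi'(t_0)v^{-K}(1+o(1))$.

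**Part (1).** Let $a$ be the slope of $\ell_-$, and put $\psi(t)=\varphi(t+1)-\varphi(t)-a$. This function is Lipschitz and has the rapid asymptote $0$ at $-\infty$.

If ψ vanished identically, then $\varphi-\ell_-$ would be periodic and tend to zero at $-\infty$, so φ would be affine. Hence part (2) applies to ψ. Each ψ-unit costs two φ-units, which gives six.

**Part (3).** Let $\psi=\varphi-\ell_-$. Its rapid asymptote at $+\infty$ is $\ell=\ell_+-\ell_-\ne0$.

First suppose that $\ell$ has slope $a\ne0$. After translating the argument, we may assume $\ell(t)=at$. If $\psi(\gamma v)=\gamma\psi(v)$ held for all $\gamma>0$ and all $v$, then ψ would equal $a\,\mathrm{ReLU}$, which is excluded. Choose γ for which this identity fails at some $v$, and take

$$F(u,v)=\psi(\gamma v+u)-\gamma\psi(v).$$

Then $F(0,\cdot)\not\equiv0$, and $F(\pm v^{-K},v)=\pm av^{-K}(1+o(1))$.

Now suppose that $\ell$ is a nonzero constant. The function $\psi^2$ is locally Lipschitz and not constant, so $\psi(t_0)\psi'(t_0)\ne0$ for some $t_0$. Take

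$$F(u,v)=\psi(t_0+u)-\psi(t_0)\psi(v)/\ell.$$

As $v\to-\infty$, we have $F(0,v)\to\psi(t_0)\ne0$. As $v\to+\infty$, we have $F(\pm v^{-K},v)=\pm\psi'(t_0)v^{-K}(1+o(1))$. ∎

## C PROOF OF THEOREM 4

The algorithm is defensive forecasting (Vovk et al., 2005). The passage from calibration to accuracy is in the spirit of Globus-Harris et al. (2023).

Let $\Theta(x)=(K+1)^{-1/2}(1,x,\dots,x^{\otimes K})$. On the unit ball $\|\Theta(x)\|\le1$. The kernel $\langle\Theta(x),\Theta(x')\rangle$ is computable in time polynomial in $K$ and the input length.

**Lemma 5** *Let $J$ be a positive integer. Suppose that for every $\mu=j/J$ with $|j|\le J$ there is $p_\mu=\langle V_\mu,\Theta\rangle$ with $\|V_\mu\|\le B$ and*

$$(m-\mu)\,p_\mu\ge(m-\mu)^2-\delta\quad\text{on the unit ball}.\tag{13}$$

*Then, from $T$ examples and in time polynomial in $T,J,K$ and the input length, one can produce a predictor $h$ with*

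$$\mathbb E(h-m)^2\le\delta+\frac{B+4}J+B\sqrt{\frac{6(2J+1)}T}.\tag{14}$$

*The expectation includes the randomness of training.*

*Proof.* For $\mu\in[-1,1]$, let $\Lambda(\mu)$ be the vector with entries $\Lambda_j(\mu)=\max(0,1-|J\mu-j|)$, $|j|\le J$. These entries are nonnegative and sum to one.

Start with $R_0=0$. At step $t$, put

$$\Gamma_t(\mu,x)=\langle R_{t-1},\Lambda(\mu)\otimes\Theta(x)\rangle.$$

On the grid of mesh $1/(8JT)$ in $[-1,1]$, let $h_t(x)$ be the first point μ such that $(y-\mu)\Gamma_t(\mu,x)\le1$ for both $y=\pm1$. Given the example $(x_t,y_t)$, put $\mu_t=h_t(x_t)$ and

$$R_t=R_{t-1}+(y_t-\mu_t)\,\Lambda(\mu_t)\otimes\Theta(x_t).$$

Such a grid point exists. If $\Gamma_t(1,x)\ge0$, then $\mu=1$ qualifies. If $\Gamma_t(-1,x)\le0$, then $\mu=-1$ qualifies. Otherwise $\Gamma_t(\cdot,x)$ has a zero. Since $\|R_{t-1}\|\le2T$, it is $4JT$-Lipschitz, so the grid point nearest to that zero qualifies. All these quantities can be evaluated through the kernel.

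The choice of $\mu_t$ gives $\|R_t\|^2\le\|R_{t-1}\|^2+6$, so $\|R_T\|\le\sqrt{6T}$. Pair $R_T$ with the vector $(V_{j/J})_j$ and take expectations, using $\mathbb E[y_t\mid x_t,\text{past}]=m(x_t)$. This gives

$$\mathbb E\sum_t\sum_j\Lambda_j(\mu_t)\,\big(m(x_t)-\mu_t\big)\,p_{j/J}(x_t)\le B\sqrt{6T(2J+1)}.$$

Whenever $\Lambda_j(\mu_t)>0$, we have $|\mu_t-j/J|\le1/J$. Then Eq.(13) implies

$$\big(m(x_t)-\mu_t\big)p_{j/J}(x_t)\ge\big(m(x_t)-\mu_t\big)^2-\delta-\frac{B+4}J.$$

Output $h=h_t$ for a uniformly random $t\le T$. This proves Eq.(14). ∎

The classifier $\operatorname{sgn}h$ loses at most $\mathbb E|h-m|$ in accuracy. By the Markov and Cauchy–Schwarz inequalities, it suffices to make the right side of Eq.(14) at most $\varepsilon^2/3$.

For a polynomial $p=\sum_{j\le K}\langle v_j,x^{\otimes j}\rangle$, let $\|p\|$ be the infimum of $\sum_j\|v_j\|$ over all such representations. This norm is submultiplicative. Also, $p=\langle V,\Theta\rangle$ for some $V$ with $\|V\|\le\sqrt{K+1}\,\|p\|$.

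At $\mu=\pm1$, the constants $p_\mu=\mp2$ satisfy Eq.(13). At the other levels, put $b_\mu=\tau^{-1}(\mu)$, so that $|b_\mu|\le\ln(2J)$. Since τ is increasing and $1$-Lipschitz,

$$(m-\mu)(N-b_\mu)\ge(m-\mu)^2.\tag{15}$$

**Part (1).** We claim that $N=P/Q$ with $Q\ge1$, where $P$ and $Q$ have degree $O(1)$ and norm $W^{O(1)}$. The implied constants depend only on $r$ and $k_0$.

Start with the denominator 1, and suppose that the earlier units have such representations with a common denominator $Q$. The next pre-activation is then $Z/Q$, where the polynomial $Z$ satisfies bounds of the same form. Put

$$\tilde P=Q^{k_0}P_i(Z/Q),\qquad\tilde Q=Q^{k_0}Q_i(Z/Q).$$

These are polynomials, and $|\tilde Q|\ge1/W$. The new unit equals $\tilde P/\tilde Q$. So $W^2\tilde Q^2Q\ge1$ is a common denominator for all units so far, and the degree and norm bounds keep their form. After at most $r$ steps the claim follows.

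Take $p_\mu=P-b_\mu Q=Q(N-b_\mu)$. By Eq.(15), it satisfies Eq.(13) with $\delta=0$ and $B=W^{O(1)}(1+\ln J)$. Polynomially large $J$ and $T$ now suffice.

**Part (2).** By Proposition 1 and the integral formula following it, the functions $f(\cdot\,;\alpha,\beta)$ are holomorphic and uniformly bounded near $[-2,2]$ on the given compact parameter set. Their Chebyshev truncations of degree $K$ therefore have error $O(e^{-cK})$. The sum of the absolute monomial coefficients of each truncation is at most $C^{K+1}$.

Hence, for $0<\delta<1$, there is a polynomial $P$ with

$$|P-N|\le\delta/2,\qquad\deg P=O(\log(W/\delta)),\qquad\|P\|\le(W/\delta)^{O(1)}.$$

By Eq.(15), $p_\mu=P-b_\mu$ satisfies Eq.(13). Take $\delta=\varepsilon^2/9$, and then polynomially large $J$ and $T$. ∎
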